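# The Rate of Convergence of a Reduced SQP Method for the Optimal Dirichlet Boundary Control of Navier–Stokes Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduced SQP–BFGS method for the boundary control of steady Navier–Stokes flow is known to converge 2–step q–superlinearly. This paper asks how fast it converges and which property of the flow sets the speed. We consider smooth domains and data in dimension $N=2,3$, an $\mathbf H^1$ control penalty with weight $\alpha$, $\mathbf L^2$ tracking or interior observation, and a nondegenerate local minimizer. A Weyl law is proven for the reduced Hessian. Its constant is an explicit boundary integral in which the flow enters only through the viscosity and the optimal control. Started near the minimizer with Hessian approximation $\alpha I$, the method reduces the error in $k$ steps by a factor $C^k(k!)^{-3/(N-1)}$. For $N=2$ this order is attained in the worst case over starting points, unless the integral vanishes. If, in addition, the control acts on one arc and the integrand has no zeros, the integral determines the asymptotic value of $C$ up to an absolute factor.

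**Keywords:** Optimal flow control, Navier–Stokes equations, sequential quadratic programming, superlinear convergence, eigenvalue asymptotics.

## 1 Introduction

We study the speed of a sequential quadratic programming (SQP) method for the control problem

$$\min\ \mathcal F(\mathbf y)+\frac\alpha2\|\mathbf g\|^2_{\mathbf H^1(\Gamma_c)}\tag{1}$$

subject to

$$-\nu\Delta\mathbf y+(\mathbf y\cdot\nabla)\mathbf y+\nabla p=\mathbf f,\quad \operatorname{div}\mathbf y=0\ \text{ in }\Omega,\qquad \mathbf y=\mathbf b+\mathbf g\ \text{ on }\Gamma.\tag{2}$$

Here $\Omega\subset\mathbb R^N$, $N=2,3$, is a bounded domain with boundary $\Gamma$, and $\alpha,\nu>0$. The control $\mathbf g$ has zero flux and vanishes outside $\Gamma_c\subset\Gamma$. We take

$$\mathcal F(\mathbf y)=\frac\beta2\|\mathbf y-\mathbf y_d\|^2_{\mathbf L^2(\Omega)}+\mathcal F_0(\mathbf y|_{\Omega_0}),\qquad \beta\ge0,\quad\overline\Omega_0\subset\Omega.\tag{3}$$

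This covers flow matching in $\mathbf L^2$, as well as separation and vorticity functionals observed away from the wall.

Heinkenschloss [11] formulated this problem so that the boundary condition and incompressibility remain compatible during the iteration. He applied the theory of Kupfer [13] to a reduced SQP–BFGS method and proposed $H_0=\alpha I$ as initial approximation of the reduced Hessian $H_*$. If $H_0-H_*$ is small and compact, the convergence is 2–step q–superlinear. This statement contains no rate, and it does not tell an easy flow from a difficult one.

We show that the rate can be read off from the optimal control $\mathbf g_*$. Suppose that the domain and the data are smooth, and that the linearized equations are uniquely solvable and the second order sufficient condition holds at the minimizer. On $\Gamma_c$ define

$$\boldsymbol\gamma=\frac1\nu(\mathbf g_*-\Delta_\Gamma\mathbf g_*)_{\rm tan},\qquad \omega=\frac\beta\alpha,\qquad m=\omega+\frac12\sqrt{2\omega^2+|\boldsymbol\gamma|^2},\tag{4}$$

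where "tan" denotes the tangential part. Let $\mathcal R_k$ be the largest ratio of the error after $k$ steps to the initial error, over all starting points in a small ball. If $N=2$ and $\Gamma_c$ is an arc on which $m>0$, then

$$c\Big(\int_{\Gamma_c}m^{1/3}\Big)^3\le\liminf_{k\to\infty}k^3\mathcal R_k^{1/k}\le\limsup_{k\to\infty}k^3\mathcal R_k^{1/k}\le c'\Big(\int_{\Gamma_c}m^{1/3}\Big)^3\tag{5}$$

with absolute constants $c,c'>0$. For $N=3$ we prove a corresponding upper bound with $k^{3/2}$. Neither the data nor $H_0-H_*$ need be small.

The case $\beta=0$ deserves comment. The objective then sees the flow only at a distance from the wall, and for Stokes flow $\mathcal R_k^{1/k}$ would decay faster than every power of $k$. For Navier–Stokes flow, a rapidly oscillating control creates a Reynolds stress at the wall which is felt everywhere. This effect is responsible for (5).

Examples of Byrd [5] and Yuan [18] show that reduced SQP methods need not converge superlinearly in one step. Our error measure in § 2 rests on the observation, found in [6], that infeasibility is the obstacle. Griewank [9] related the convergence of secant updates in Hilbert space to the singular values of the initial error, and Winther [16] did so for conjugate gradients. The explicit estimates for the unconstrained BFGS method by Rodomanov and Nesterov [15] and Jin and Mokhtari [12] give $O(k^{-1/2})$ for the $k$th root of the error. They use the Frobenius norm or potentials of the trace–determinant type of [7]. To reach the order in (5) we use a determinant with a complex shift and follow it over two consecutive steps.

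Fourier analysis of Hessians has been used in shape optimization for flows [1], [17]. Weyl laws for quadratic forms on solutions of elliptic equations go back to Birman and Solomyak [3], and § 3.3 follows their reduction to the boundary. We know of no earlier eigenvalue asymptotics or sharp convergence rate for (1), (2).

In § 2 we bound the rate of the method from above and below in terms of a spectrum. In § 3 we determine this spectrum for the control problem. The two parts are combined in § 4.

## 2 Convergence Rates of the SQP Method for Equality Constrained Problems

Consider the minimization of $J(x)$ subject to $C(x)=0$. Here $x=(u,g)$ belongs to a product $\mathcal U\times\mathcal G$ of real Hilbert spaces, and $C$ maps into a Banach space. Let $L(x,\lambda)=J(x)+\langle C(x),\lambda\rangle$ and

$$W(x)s=(-C_u(x)^{-1}C_g(x)s,\ s),\qquad Y(x)=W(x)^*\nabla J(x).$$

Thus $Y$ is the reduced gradient. We make the following assumption.

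**(A)** Near $x_*$, the maps $J$ and $C$ have Lipschitz continuous second derivatives. Moreover, $C(x_*)=0$, $C_u(x_*)$ is continuously invertible, $\nabla_xL(x_*,\lambda_*)=0$, and $H_*=W(x_*)^*\nabla_{xx}L(x_*,\lambda_*)W(x_*)$ is positive definite.

Positive definite operators are understood to be self-adjoint and bounded below by a positive multiple of $I$. The method of [11] reads as follows.

**Algorithm 2.1 (Reduced SQP–BFGS Method).** Choose $x_0$ and a positive definite $H_0$. For $k=0,1,\dots$:

1. Solve $H_ks_k=-Y(x_k)$.
2. Set $x_{k+1}=x_k+W(x_k)s_k-(C_u(x_k)^{-1}C(x_k),0)$.
3. Set $v_k=Y(x_k+W(x_k)s_k)-Y(x_k)$ and
$$H_{k+1}=H_k+\frac{v_k\otimes v_k}{\langle v_k,s_k\rangle}-\frac{H_ks_k\otimes H_ks_k}{\langle H_ks_k,s_k\rangle}.$$
If $s_k=0$, set $H_{k+1}=H_k$.

In the rest of this section, norms, transposes and orthogonality in $\mathcal G$ refer to the scalar product $v^Tw=\langle H_*v,w\rangle$. The norm is written $|\cdot|$. The operators

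$$E_k=I-H_k^{-1}H_*,\qquad K=-E_0$$

are self-adjoint for this scalar product. Fix $\vartheta\in(0,1/4]$ with $2\vartheta\le I-E_0\le1/(2\vartheta)$. Let $Q_k$ be the orthogonal projection onto $s_k^\perp$, and put

$$e_k=g_k-g_*,\qquad\rho_k=\max\{|e_k|,\ \|C(x_k)\|^{2/3}\}.$$

**Lemma 2.1** *There are a ball $B$ around $x_*$ and constants $\rho_*,c_0>0$ with the following property. Let $x_k\in B$, $\rho_k\le\rho_*$ and $\vartheta\le I-E_k\le1/\vartheta$. Then step $k$ is well defined, $x_{k+1}\in B$, $\delta_k:=c_0\rho_k^{1/3}\le1$, and*

$$|e_{k+1}-E_ke_k|\le\delta_k\rho_k,\qquad\|C(x_{k+1})\|^{2/3}\le\delta_k\rho_k,\tag{6}$$

$$E_{k+1}=Q_kE_kQ_k+F_k,\qquad\|F_k\|\le\delta_k,\quad\operatorname{rank}F_k\le2.\tag{7}$$

**Proof.** The map $x\mapsto(C(x),g-g_*)$ is a diffeomorphism near $x_*$. On a small ball, therefore, $\|x-x_*\|$ is comparable to $\|C(x)\|+|g-g_*|$, and

$$x-x_*=W(x_*)(g-g_*)+O(\|C(x)\|+|g-g_*|^2).$$

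From $C_xW=0$ we get $Y(x)=W(x)^*\nabla_xL(x,\lambda_*)$. Hence $Y(x_*)=0$ and $Y'(x_*)W(x_*)=H_*$. Since $Y'$ is Lipschitz continuous,

$$Y(x_k)=H_*e_k+O(\rho_k^{3/2}),\qquad v_k=H_*s_k+O(\rho_k|s_k|).$$

The step has length $O(\rho_k)$ and solves the linearized constraint, so $\|C(x_{k+1})\|=O(\rho_k^2)$. This proves (6).

For $s_k=0$, (7) is trivial. Otherwise put $s=s_k$, $y=H_*^{-1}v_k$ and $P=I-sy^T/(y^Ts)$. The inverse form of the update is

$$I-E_{k+1}=P(I-E_k)P^T+\frac{ss^T}{y^Ts}.$$

For $y=s$ the right hand side is $I-Q_kE_kQ_k$. Since $|y-s|=O(\rho_k|s|)$, we obtain $\|F_k\|=O(\rho_k)$. Finally, $Q_kP=Q_k$ gives $Q_kF_kQ_k=0$, so the rank of $F_k$ is at most two. □

For a self-adjoint operator $T$ of finite rank with eigenvalues $t_j$, and for $\tau>0$, define

$$\Phi_\tau(T)=\ln|\det(I+iT/\tau)|^2=\sum_j\ln(1+t_j^2/\tau^2).$$

We call step $k$ *$\tau$–slow* if $\rho_{k+1}>16\tau\rho_k$. The next lemma counts these steps.

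**Lemma 2.2** *Let $0<\tau\le\vartheta/16$. Suppose that Lemma 2.1 applies for $k_1\le k<k_2\le\infty$, and that $\sum_{k_1\le k<k_2}\delta_k\le\tau$. Let $T$ be self-adjoint and of finite rank, with $\|E_{k_1}-T\|\le\tau$. Then at most $338\,\vartheta^{-4}\Phi_\tau(T)$ of the steps $k_1\le k\le k_2-2$ are $\tau$–slow. At most $338\,\Phi_\tau(T)$ of them are $\tau$–slow and satisfy $\rho_{k+2}\le\rho_{k+1}/4$.*

**Proof.** Set $T_{k_1}=T$ and $T_{k+1}=Q_kT_kQ_k$. By (6) and (7),

$$\|E_k-T_k\|\le2\tau,\qquad|e_{k+1}-T_ke_k|\le3\tau\rho_k.\tag{8}$$

On the complexification of $\mathcal G$ let $Z_k=(I+iT_k/\tau)^{-1}$. The spectral theorem gives

$$\|Z_kT_k\|\le\tau,\qquad |Z_kz|^2+|(I-Z_k)z|^2=|z|^2.$$

With $s=s_k/|s_k|$, put $\theta_k=|(I-Z_k)s|$ and $a_k=s^TZ_ks$. If $s_k=0$, put $\theta_k=0$; then $Z_{k+1}=Z_k$. The operator $I+iT_{k+1}/\tau$ is the identity on $s$ and the compression of $I+iT_k/\tau$ on $s^\perp$. Cramer's rule and the Schur complement formula yield

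$$\det(I+iT_{k+1}/\tau)=a_k\det(I+iT_k/\tau),\qquad Z_{k+1}-Z_k=ss^T-\frac{(Z_ks)(Z_ks)^T}{a_k}.$$

Since $|a_k|^2\le1-\theta_k^2$ and $|a_k-1|\le\theta_k$, it follows that

$$\sum_k\theta_k^2\le\Phi_\tau(T),\qquad\|Z_{k+1}-Z_k\|\le\frac{3\theta_k}{1-\theta_k}.\tag{9}$$

Now let step $k$ be $\tau$–slow and assume $\theta_k\le1/13$. By (6), $\rho_{k+1}=|e_{k+1}|$. By (8),

$$|Z_ke_{k+1}|\le4\tau\rho_k\le|e_{k+1}|/4.$$

By (9), $\|Z_{k+1}-Z_k\|\le1/4$. Consequently

$$|(I-Z_{k+1})e_{k+1}|\ge|e_{k+1}|/2.\tag{10}$$

The step $s_{k+1}=e_{k+2}-e_{k+1}$ differs from $-(I-T_{k+1})e_{k+1}$ by at most $3\tau|e_{k+1}|$. The operator $I-T_{k+1}$ commutes with $Z_{k+1}$ and is bounded below by $7\vartheta/8$. Therefore

$$|(I-Z_{k+1})s_{k+1}|\ge\frac\vartheta4|e_{k+1}|,\qquad|s_{k+1}|\le\frac2\vartheta|e_{k+1}|,$$

and $\theta_{k+1}\ge\vartheta^2/8$. If also $\rho_{k+2}\le\rho_{k+1}/4$, then $|e_{k+2}|\le|e_{k+1}|/4$, and (10) gives $\theta_{k+1}\ge1/5$ directly.

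Thus every $\tau$–slow step has $\max\{\theta_k,\theta_{k+1}\}\ge\vartheta^2/13$. Under the additional condition the lower bound is $1/13$. Each $\theta_j$ serves at most two steps, and (9) completes the proof. □

For a radius $\epsilon>0$ we define

$$\mathcal R_k=\sup_{0<\|x_0-x_*\|\le\epsilon}\frac{\|x_k-x_*\|}{\|x_0-x_*\|}.$$

If $K$ is compact, $n_\pm(t)$ denotes the number of eigenvalues of $\pm K$ larger than $t$, counted with multiplicity, and $n=n_++n_-$.

**Theorem 2.1** *Assume (A), and let $H_0$ be positive definite with $H_0-H_*$ compact. For all sufficiently small $\epsilon$, Algorithm 2.1 is well defined and converges to $x_*$ whenever $\|x_0-x_*\|\le\epsilon$. If $\sigma>0$ and $\limsup_{t\to0}t^{1/\sigma}n(t)\le\Lambda<\infty$, then*

$$\limsup_{k\to\infty}k^\sigma\mathcal R_k^{1/k}\le16\big(338e(1+2\sigma)\Lambda\big)^\sigma.$$

**Proof.** Let $T^\tau$ be the part of $E_0$ belonging to the eigenvalues of modulus larger than $\tau$. Put $\tau_0=\vartheta/16$ and $n_0=338\vartheta^{-4}\Phi_{\tau_0}(T^{\tau_0})$.

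Suppose that Lemma 2.1 has been applied for $k<l$ and that $\sum_{k<l}\delta_k\le\tau_0$. We have

$$I-E_{k+1}=Q_k(I-E_k)Q_k+(I-Q_k)-F_k,$$

so $\vartheta\le I-E_k\le1/\vartheta$ for $k\le l$. Every step satisfies $\rho_{k+1}\le\rho_k/\vartheta$. By Lemma 2.2, all but $n_0+1$ of them satisfy $\rho_{k+1}\le\rho_k/4$. Hence

$$\rho_k\le(4/\vartheta)^{n_0+1}4^{-k}\rho_0,\qquad k\le l.\tag{11}$$

If $\rho_0$ is below a bound independent of $l$, this gives $\rho_l\le\rho_*$ and $\sum_{k\le l}\delta_k\le\tau_0$. By induction the method is well defined and (11) holds for all $k$.

The following estimates are uniform in $x_0$. For $\tau\le\tau_0$, (11) provides $k_1=O(\ln(1/\tau))$ with $\sum_{k\ge k_1}\delta_k\le\tau$. By (7),

$$E_{k_1}=\Pi E_0\Pi^T+F,\qquad\Pi=Q_{k_1-1}\cdots Q_0,$$

where $F$ is self-adjoint, $\|F\|\le1$ and $\operatorname{rank}F\le2k_1$. Apply Lemma 2.2 with $T=\Pi T^\tau\Pi^T+F$. The $(j+2k_1)$th singular value of $T$ is at most the $j$th singular value of $T^\tau$. Thus

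$$\Phi_\tau(T)\le\Phi_\tau(T^\tau)+O(\ln^2\tau),\qquad\Phi_\tau(T^\tau)\le n(\tau)+2\int_\tau^\infty n(t)\frac{dt}t.$$

Only boundedly many steps violate $\rho_{k+2}\le\rho_{k+1}/4$. The total number of $\tau$–slow steps is therefore at most

$$\big(338(1+2\sigma)\Lambda+o(1)\big)\tau^{-1/\sigma},\qquad\tau\to0.$$

Fix $\Lambda'>338(1+2\sigma)\Lambda$. For all large $j$, the $j$th largest of the ratios $\rho_{k+1}/\rho_k$ is then at most $16(\Lambda'/j)^\sigma$. Multiplication gives

$$\rho_{k+1}\le{\rm const}\cdot16^k(\Lambda')^{\sigma k}(k!)^{-\sigma}\rho_1.$$

It remains to use $\|x_k-x_*\|=O(\rho_k)$ and $\rho_1=O(\|x_0-x_*\|)$. The latter holds because $\|C(x_1)\|=O(\|x_0-x_*\|^2)$. □

A lower bound cannot follow from the counting function alone, because the method may profit from multiple eigenvalues. It requires distinct eigenvalues.

**Theorem 2.2** *Assume (A), and let $H_0$ and $\epsilon$ be as in Theorem 2.1. Fix a sign and $\sigma,\eta>0$. Suppose that every interval $[\mu,\mu+\eta]$ with large $\mu$ contains a number $|\kappa|^{-1/\sigma}$, where $\kappa$ is an eigenvalue of $K$ of that sign. Then*

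$$\liminf_{k\to\infty}k^\sigma\mathcal R_k^{1/k}\ge\frac{\sigma}{10e}(5\eta)^{-\sigma}.$$

**Proof.** For large $k$ choose such eigenvalues $\kappa_0,\dots,\kappa_k$ with

$$|\kappa_l|^{-1/\sigma}\in[2\eta(k+l),\,2\eta(k+l)+\eta].$$

The mean value theorem gives $|\kappa_l-\kappa_j|\ge d_k|l-j|$, where $d_k=\sigma(5k)^{-1}(5\eta k)^{-\sigma}$. Let $z$ be the sum of corresponding unit eigenvectors. If $p$ is a polynomial of degree at most $k$ with $p(-1)=1$, Lagrange interpolation at the $\kappa_l$ yields

$$1\le\max_l|p(\kappa_l)|\,\frac{2^k(1+|\kappa_0|)^k}{d_k^k\,k!}.$$

Since $|z|^2=k+1$, we obtain

$$\frac{|p(K)z|}{|z|}\ge\frac1{\sqrt{k+1}}\Big(\frac{kd_k}{2e(1+|\kappa_0|)}\Big)^k.\tag{12}$$

Consider the model iteration

$$\bar e_0=z,\quad\bar E_0=E_0,\qquad\bar e_{j+1}=\bar E_j\bar e_j,\qquad\bar E_{j+1}=\bar Q_j\bar E_j\bar Q_j,$$

where $\bar Q_j$ projects onto the orthogonal complement of $\bar s_j=-(I-\bar E_j)\bar e_j$. Let $\mathcal S_j$ be the span of $(I+K)^lz$, $1\le l\le j+1$. The range of $\bar E_{j+1}-\bar E_j$ lies in the span of $\bar s_j$ and $\bar E_j\bar s_j$. By induction, $\bar s_j$ and the range of $\bar E_j-E_0$ lie in $\mathcal S_j$. Hence $\bar e_j=p_j(K)z$ with $\deg p_j\le j$ and $p_j(-1)=1$. By (12), $\bar e_j\ne0$ for $j\le k$. Since $I-\bar E_j$ is positive definite, also $\bar s_j\ne0$.

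Now start Algorithm 2.1 at $x_0=x_*+tW(x_*)z$ and let $t\to0$ with $k$ fixed. Using (6), (7) and $\bar s_j\neq0$, induction on $j\le k$ shows that $e_j/t\to\bar e_j$ and $E_j\to\bar E_j$. Thus $\mathcal R_k\ge c|\bar e_k|/|z|$ with $c>0$ independent of $k$. The assertion follows from (12). □

## 3 The Spectrum of the Reduced Hessian

### 3.1 Weak Formulation and Assumptions

Let $\Gamma$ be of class $C^\infty$ with outer normal $\mathbf n$. Let $\Gamma_c$ be nonempty and relatively open with Lipschitz boundary. The data $\mathbf f,\mathbf y_d,\mathbf b$ are smooth up to the boundary, and $\int_\Gamma\mathbf b\cdot\mathbf n=0$. The functional $\mathcal F_0$ has a locally Lipschitz second derivative on $\mathbf H^1(\Omega_0)$. We use the spaces

$$\mathbf V=\{\mathbf v\in\mathbf H_0^1(\Omega):\operatorname{div}\mathbf v=0\},\qquad\mathbf G=\Big\{\mathbf g\in\mathbf H^1_0(\Gamma_c):\int_{\Gamma_c}\mathbf g\cdot\mathbf n=0\Big\}.$$

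Controls are extended by zero to $\Gamma$. The scalar product of $\mathbf G$ is $\int_\Gamma(\mathbf g\cdot\mathbf h+\nabla_\Gamma\mathbf g:\nabla_\Gamma\mathbf h)$, with derivatives acting on Cartesian components. We write $\|\cdot\|_s$ for the norm of $\mathbf H^s(\Gamma)$. In [11] the flux condition is imposed through a projection. We work in its range $\mathbf G$, which removes a direction along which the problem is constant.

Let $\mathbf S\mathbf h$ be the Stokes flow with boundary values $\mathbf h$, and put $\mathbf y=\mathbf u+\mathbf S(\mathbf b+\mathbf g)$ for $(\mathbf u,\mathbf g)\in\mathbf V\times\mathbf G$. The objective $J$ is (1). The constraint $C(\mathbf u,\mathbf g)\in\mathbf V'$ is given by

$$\langle C(\mathbf u,\mathbf g),\mathbf v\rangle=\nu a(\mathbf y,\mathbf v)+b(\mathbf y;\mathbf y,\mathbf v)-\langle\mathbf f,\mathbf v\rangle,$$

where $a(\mathbf y,\mathbf v)=\int_\Omega\nabla\mathbf y:\nabla\mathbf v$ and $b(\mathbf y;\mathbf w,\mathbf v)=\int_\Omega((\mathbf y\cdot\nabla)\mathbf w)\cdot\mathbf v$. This map is a continuous quadratic polynomial.

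We assume that $x_*=(\mathbf u_*,\mathbf g_*)$ is a local minimizer at which $C_u$ is invertible and $H_*$ is positive definite. Then (A) holds. From now on $H_0=\alpha I$, so that $K=\alpha^{-1}H_*-I$.

Write $D\mathbf z=\nabla\mathbf z+(\nabla\mathbf z)^T$. For divergence free $\mathbf y,\mathbf w\in\mathbf H^1$ and for $\mathbf z\in\mathbf H_0^1$, integration by parts gives

$$b(\mathbf y;\mathbf w,\mathbf z)+b(\mathbf w;\mathbf y,\mathbf z)=-\int_\Omega(D\mathbf z\,\mathbf y)\cdot\mathbf w.\tag{13}$$

For $\mathbf h\in\mathbf G$, let $\mathbf w=\mathbf w(\mathbf h)$ be the velocity belonging to $W(x_*)\mathbf h$. It is divergence free, has trace $\mathbf h$, and satisfies

$$\nu a(\mathbf w,\mathbf v)=\int_\Omega(D\mathbf v\,\mathbf y_*)\cdot\mathbf w\qquad\forall\mathbf v\in\mathbf V.\tag{14}$$

Differentiating the Lagrangian twice and using (13), we find

$$\langle K\mathbf h,\tilde{\mathbf h}\rangle_{\mathbf G}=\int_\Omega\mathbb M\mathbf w\cdot\tilde{\mathbf w}+\frac1\alpha\mathcal F_0''(\mathbf y_*)[\mathbf w,\tilde{\mathbf w}],\qquad\mathbb M=\omega I-\frac1\alpha D\boldsymbol\lambda_*,\tag{15}$$

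where $\tilde{\mathbf w}=\mathbf w(\tilde{\mathbf h})$.

### 3.2 Adjoints and Optimality Conditions

**Lemma 3.1**

*(a) The multiplier $\boldsymbol\lambda_*$ is $C^1$ near $\Gamma$. Near each point of $\Gamma_c$, both $\mathbf y_*$ and $\boldsymbol\lambda_*$ are smooth up to the boundary. With $\boldsymbol\gamma$ from (4),*

$$\mathbb M=\omega I+\boldsymbol\gamma\,\mathbf n^T+\mathbf n\,\boldsymbol\gamma^T\qquad\text{on }\Gamma_c.\tag{16}$$

*(b) Give $\mathbf G$ the norm $\|\cdot\|_{-1/2}$. Then $\mathbf h\mapsto\mathbf w(\mathbf h)$ and $\mathbf S$ are bounded into $\mathbf L^2(\Omega)$, and their difference is compact into $\mathbf L^2(\Omega)$. For $\overline{\Omega'}\subset\Omega$, the map $\mathbf h\mapsto\mathbf w(\mathbf h)$ is compact into $\mathbf H^1(\Omega')$.*

**Proof.** Since $C_u(x_*)$ is invertible, the adjoint problem

$$-\nu\Delta\mathbf z-D\mathbf z\,\mathbf y_*+\nabla q=\boldsymbol\psi,\qquad\mathbf z\in\mathbf V,\quad q\in L_0^2,\tag{17}$$

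is well posed for $\boldsymbol\psi\in\mathbf H^{-1}$. We use the local $L^r$ estimates for the Stokes system [8, Ch. IV]: a right hand side in $L^r$, $1<r<\infty$, near a smooth no-slip boundary gives $(\mathbf z,q)\in W^{2,r}\times W^{1,r}$ on a smaller neighborhood. We also use their higher order and interior versions.

Suppose that $\boldsymbol\psi\in\mathbf L^r$ near $\Gamma$, where $r=2$ or $4$. We have $\mathbf y_*\in\mathbf L^6$. Repeated use of these estimates and of Sobolev's imbedding places $D\mathbf z\,\mathbf y_*$ in $\mathbf L^{3/2}$ and then in $\mathbf L^2$ near $\Gamma$. If $r=4$, it continues to $\mathbf L^3$ and $\mathbf L^4$. Hence $(\mathbf z,q)\in W^{2,r}\times W^{1,r}$ near $\Gamma$, with the corresponding estimate. By Green's formula and (14),

$$\langle\boldsymbol\psi,\mathbf w(\mathbf h)\rangle=\int_\Gamma(q\mathbf n-\nu\partial_n\mathbf z)\cdot\mathbf h.\tag{18}$$

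(a) The multiplier solves (17) with $\boldsymbol\psi=-\mathcal F'(\mathbf y_*)$, which is in $\mathbf L^4$ near $\Gamma$. So $\boldsymbol\lambda_*$ is $C^1$ there. The reduced gradient vanishes, and (18) turns this into

$$\alpha(\mathbf g_*-\Delta_\Gamma\mathbf g_*)=-\nu\partial_n\boldsymbol\lambda_*+(q_*+{\rm const})\mathbf n\qquad\text{on }\Gamma_c.\tag{19}$$

The constant is the multiplier of the flux condition. Alternating between (19), (2) and (17) gives the asserted local smoothness. On $\Gamma$ we have $\boldsymbol\lambda_*=0$ and $\mathbf n\cdot\partial_n\boldsymbol\lambda_*=\operatorname{div}\boldsymbol\lambda_*=0$. The tangential part of (19) therefore reads $\partial_n\boldsymbol\lambda_*=-\alpha\boldsymbol\gamma$, and (16) follows.

(b) Apply (18) to $\boldsymbol\psi\in\mathbf L^2$, and to $\boldsymbol\psi\in\mathbf H^{-1}$ supported in a fixed compact subset of $\Omega$. In both cases $q\mathbf n-\nu\partial_n\mathbf z$ is bounded in $\mathbf H^{1/2}(\Gamma)$. Thus $\|\mathbf h\|_{-1/2}$ bounds $\mathbf w$ in $\mathbf L^2(\Omega)$ and in $\mathbf H^1_{\rm loc}(\Omega)$. The same argument applies to $\mathbf S$. Since $\mathbf y_*$ is smooth in $\Omega$, we also get a bound for $\mathbf w$ in $\mathbf H^2_{\rm loc}(\Omega)$. This proves compactness into $\mathbf H^1(\Omega')$.

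On a boundary strip of width $\delta$, the $\mathbf L^{3/2}$ norm of $\mathbf w$ is at most $c\delta^{1/6}\|\mathbf w\|_{\mathbf L^2}$. Hence $\mathbf h\mapsto\mathbf w$ is compact into $\mathbf L^{3/2}(\Omega)$. Let $\mathbf v\in\mathbf V\cap\mathbf H^2$ solve the Stokes problem with force $\mathbf w-\mathbf S\mathbf h$. By (14),

$$\|\mathbf w-\mathbf S\mathbf h\|^2_{\mathbf L^2}=\int_\Omega(D\mathbf v\,\mathbf y_*)\cdot\mathbf w\le c\|\mathbf w-\mathbf S\mathbf h\|_{\mathbf L^2}\|\mathbf w\|_{\mathbf L^{3/2}}.$$

This gives the remaining assertion. □

### 3.3 Eigenvalue Asymptotics

From now on all spaces are complexified. Fix $s\in\Gamma_c$ and a unit tangent vector $\mathbf e$. We use the orthonormal frame $(\mathbf e,\mathbf e^\perp,-\mathbf n)$, with components labeled $\parallel,\perp,N$. The second vector is absent if $N=2$.

In the tangent half-space, the decaying Stokes flow with boundary values $e^{i\xi\mathbf e\cdot x}\mathbf A$, $\xi>0$, is $e^{i\xi\mathbf e\cdot x}\mathbf W_{\mathbf A}(\xi x_N)$. Direct substitution shows that

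$$\mathbf W_{\mathbf A}(t)=\big(\mathbf A-t(A_\parallel+iA_N)(\mathbf e-i\mathbf n)\big)e^{-t}.\tag{20}$$

Define the Hermitian matrix $M(s,\mathbf e)$ by

$$\mathbf B^*M\mathbf A=\int_0^\infty\mathbb M(s)\mathbf W_{\mathbf A}\cdot\overline{\mathbf W_{\mathbf B}}\,dt.$$

The integrals of $e^{-2t}$, $te^{-2t}$, $t^2e^{-2t}$ are $1/2$, $1/4$, $1/4$. With (16) we obtain

$$M=\frac14\begin{pmatrix}2\omega&-i\gamma_\perp&2i\omega-2\gamma_\parallel\\ i\gamma_\perp&2\omega&-3\gamma_\perp\\-2i\omega-2\gamma_\parallel&-3\gamma_\perp&6\omega\end{pmatrix}.\tag{21}$$

For $N=2$ the second row and column are deleted. The eigenvalues are then $\omega\pm\frac12\sqrt{2\omega^2+|\boldsymbol\gamma|^2}$, and the larger one is $m$. Let $M_\pm\ge0$ be the positive and negative parts of $M$, and put $d=N-1$.

**Theorem 3.1** *Under the assumptions of § 3.1, $K$ is compact and*

$$\lim_{t\to0}t^{d/3}n_\pm(t)=\Lambda_\pm:=\frac1{d(2\pi)^d}\int_{\Gamma_c}\int_{|\mathbf e|=1}\operatorname{tr}M_\pm(s,\mathbf e)^{d/3}\,d\mathbf e\,ds.\tag{22}$$

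*For $N=2$ the inner integral is the sum over the two unit tangents.*

The proof uses two known results.

* The Dirichlet problem for the Stokes system is elliptic. Hence $\mathbf S$, extended to all boundary values by admitting a constant divergence, is a Poisson operator in the calculus of Boutet de Monvel [4], [10]. For a smooth matrix field $\mathbb M'$, the composition $\mathbf S^*\mathbb M'\mathbf S$ is a classical pseudodifferential operator on $\Gamma$ of order $-1$. Its principal symbol is obtained by the same composition in the tangent half-space.
* Let a self-adjoint classical pseudodifferential system on a closed $d$–manifold have order $-3$ and principal symbol $\mathsf p$. Then its counting functions satisfy $t^{d/3}n_\pm(t)\to d^{-1}(2\pi)^{-d}\int\operatorname{tr}\mathsf p_\pm^{d/3}$, the integral being over the unit cosphere bundle. Ellipticity is not required. See [2], [14].

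**Proof.** Let $\chi_0$ be a smooth cutoff which equals one near $\Gamma$ and is supported where $\boldsymbol\lambda_*$ is $C^1$. By Lemma 3.1(b) and $\mathbf H^1\subset\mathbf L^4$, the form (15) differs from $\int_\Omega\chi_0\mathbb M\mathbf S\mathbf h\cdot\overline{\mathbf S\mathbf h}$ by a form that is compact for $\|\cdot\|_{-1/2}$. By Ehrling's lemma, for each $\delta>0$ this difference is bounded by $\delta\|\mathbf h\|^2_{-1/2}+c_\delta\|\mathbf h\|_{-1}^2$.

Approximate $\chi_0\mathbb M$ uniformly within $\delta$ by a smooth symmetric $\mathbb M'$. Let $\mathcal L=(1-\Delta_\Gamma)^{1/2}$. With $c$ independent of $\delta$, the operators

$$B^\pm=\mathbf S^*\mathbb M'\mathbf S\pm(c\delta\mathcal L^{-1}+c_\delta\mathcal L^{-2})$$

satisfy

$$(B^-\mathbf h,\mathbf h)_{\mathbf L^2(\Gamma)}\le\langle K\mathbf h,\mathbf h\rangle_{\mathbf G}\le(B^+\mathbf h,\mathbf h)_{\mathbf L^2(\Gamma)}\qquad\forall\mathbf h\in\mathbf G.$$

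In particular, $K$ is compact. Over $\Gamma_c$, the principal symbols of $B^\pm$ at $\xi\mathbf e$ are $\xi^{-1}(M+O(\delta))$.

We apply the minimax principle. If $\chi$ is smooth, $0\le\chi\le1$, and $\chi=1$ on $\Gamma_c$, then

$$n_+(t)\le n_+(t;\mathcal L^{-1}\chi B^+\chi\mathcal L^{-1}).$$

Next let $\chi\in C_c^\infty(\Gamma_c)$, $0\le\chi\le1$. On a subspace of $\mathbf H^1(\Gamma)$ of finite codimension, $\chi\mathbf h$ has zero flux and $\|\chi\mathbf h\|_1^2\le(1+\delta)\|\mathbf h\|_1^2$. Multiplication by $\chi$ is injective on every subspace where $(B^-\chi\mathbf h,\chi\mathbf h)$ is positive. Hence

$$n_+(t)\ge n_+\big((1+\delta)t;\mathcal L^{-1}\chi B^-\chi\mathcal L^{-1}\big)-O(1).$$

Apply the quoted Weyl law to both bounds. Then let $\delta\to0$, and let $\chi$ tend to the characteristic function of $\Gamma_c$. This proves (22) for $n_+$. The same argument for $-K$ gives $n_-$. □

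For interior observation, $\beta=0$, the formula is particularly simple. If $N=2$, then

$$\Lambda_+=\Lambda_-=\frac1\pi\int_{\Gamma_c}\Big|\frac{(\mathbf g_*-\mathbf g_*'')_{\rm tan}}{2\nu}\Big|^{1/3}ds.\tag{23}$$

If $N=3$, the eigenvalues of $M$ are $0$ and $\pm\frac14(4\gamma_\parallel^2+10\gamma_\perp^2)^{1/2}$. In both cases $\alpha$ and the objective enter only through $\mathbf g_*$.

### 3.4 Separation of the Eigenvalues in Two Dimensions

Theorem 3.1 does not exclude large clusters. The following result supplies the distinct eigenvalues needed in Theorem 2.2.

**Theorem 3.2** *Let $N=2$, let $I\subset\Gamma_c$ be an open arc on which $m>0$, and put $\ell=\int_Im^{1/3}ds$. Then*

$$\limsup_{\mu\to\infty}\ \mu^4\operatorname{dist}(\mu^{-3},\operatorname{spec}K)\le\frac{3\pi}\ell.\tag{24}$$

*In particular, every interval $[\mu,\mu+7/\ell]$ with large $\mu$ contains $\kappa^{-1/3}$ for some positive eigenvalue $\kappa$ of $K$.*

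**Proof.** We construct approximate eigenvectors by the WKB method. Let $s$ be arclength, $\mathbf e$ the unit tangent, and $r$ the distance to $\Gamma$. Vectors are written in the frame $(\mathbf e,-\mathbf n)$. Put $\xi=m^{1/3}$ and choose $\phi$ with $\phi'=\xi$.

For $\mathbf A\in C_c^\infty(I;\mathbb C^2)$, the flux of $e^{i\mu\phi}\mathbf A$ decays faster than every power of $\mu$. Subtracting the appropriate multiple of a fixed smooth function, we obtain $\mathbf h_\mu\in\mathbf G$.

*Step 1: the action of $K$.* We claim that for all $\tilde{\mathbf h}\in\mathbf G$,

$$\langle K\mathbf h_\mu,\tilde{\mathbf h}\rangle_{\mathbf G}=\frac1\mu\int_Ie^{i\mu\phi}\Big(\frac{M\mathbf A}\xi+\frac1\mu\Big(\frac{iM\mathbf A'}{\xi^2}+D_0\mathbf A\Big)\Big)\cdot\overline{\tilde{\mathbf h}}\,ds+O(\mu^{-4})\|\tilde{\mathbf h}\|_1,\tag{25}$$

where $D_0(s)$ is a smooth matrix independent of $\mathbf A$.

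Consider finite expansions

$$e^{i\mu\phi(s)}\sum_l\mu^{-l}P_l(s,t)e^{-\xi(s)t},\qquad t=\mu r,$$

where the $P_l$ are polynomials in $t$ with smooth coefficients supported in $\operatorname{supp}\mathbf A$. We cut them off at a small fixed $r$. The resulting errors are exponentially small, and the supports lie outside $\Omega_0$, in a region where $\mathbf y_*$ and $\mathbb M$ are smooth.

Insert such expansions into the linearized equations, with an extra factor $\mu$ in the pressure, and expand the coefficients in $r=t/\mu$. At each order we obtain a problem on $t>0$ of the form

$$-\nu(\partial_t^2-\xi^2)\mathbf W+(i\xi Q,\partial_tQ)=\mathbf F,\qquad i\xi W_\parallel+\partial_tW_N=F_0,\qquad\mathbf W(0)\text{ given}.\tag{26}$$

The right hand sides come from earlier orders and are polynomials times $e^{-\xi t}$. Eliminating $W_\parallel$ and $Q$ leaves an equation for $(\partial_t^2-\xi^2)^2W_N$, with $W_N(0)$ and $\partial_tW_N(0)$ prescribed. So (26) has a unique solution of the same type, depending smoothly on $\xi$.

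Prescribe $\mathbf A$ at order zero and zero boundary values thereafter. After finitely many orders we obtain $\mathbf w_\mu$ with trace $e^{i\mu\phi}\mathbf A$, whose momentum and divergence residuals are $O(\mu^{-4})$ in $L^2$. Lifting the divergence and boundary errors and using the invertibility of $C_u(x_*)$ gives

$$\|\mathbf w(\mathbf h_\mu)-\mathbf w_\mu\|_{\mathbf H^1}=O(\mu^{-4}).$$

In the same way, solve (17) with $\boldsymbol\psi=\mathbb M\mathbf w_\mu$, with zero trace and with momentum and divergence residuals $O(\mu^{-4})$. The expansion of $\mathbf z_\mu$ begins with $\mu^{-2}$ and that of $q_\mu$ with $\mu^{-1}$. Now use (15) and Green's formula as in (18). The divergence residual is paired with the pressure of $\mathbf w(\tilde{\mathbf h})$, whose $L^2$ norm is $O(\|\tilde{\mathbf h}\|_1)$. We obtain

$$\langle K\mathbf h_\mu,\tilde{\mathbf h}\rangle_{\mathbf G}=\int_I(q_\mu\mathbf n-\nu\partial_n\mathbf z_\mu)\cdot\overline{\tilde{\mathbf h}}\,ds+O(\mu^{-4})\|\tilde{\mathbf h}\|_1.$$

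The traction has the form $\mu^{-1}e^{i\mu\phi}(\mathbf T_0+\mu^{-1}\mathbf T_1+\dots)$. After one integration by parts, the terms beyond $\mathbf T_1$ contribute $O(\mu^{-4})\|\tilde{\mathbf h}\|_1$. Testing the leading adjoint problem on the half-line with $\overline{\mathbf W_{\mathbf B}(\xi t)}$ gives $\mathbf T_0=\xi^{-1}M\mathbf A$.

The vector $\mathbf T_1$ is linear in $\mathbf A$ and $\mathbf A'$. The derivative $\mathbf A'$ appears only because $\mu^{-1}\partial_s$ acts on amplitudes as $i(\xi-i\mu^{-1}\partial_s)$. In both the direct and the adjoint problem, the equations for the part containing $\mathbf A'$ are therefore those obtained by applying $-i\partial_\xi$ to the leading problem. By uniqueness in (26), the coefficient of $\mathbf A'$ in $\mathbf T_1$ is $-i\partial_\xi(\xi^{-1}M)=i\xi^{-2}M$. This proves (25).

*Step 2: the transport equation.* For a smooth matrix $D_1$ we have

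$$(1-\Delta_\Gamma)(e^{i\mu\phi}\mathbf A)=\mu^2e^{i\mu\phi}\big(\xi^2\mathbf A+\mu^{-1}(-2i\xi\mathbf A'+D_1\mathbf A)+O(\mu^{-2})\big).$$

Hence $K-\mu^{-3}$ satisfies a formula like (25). Its leading amplitude is $(\xi^{-1}M-\xi^2)\mathbf A$, and its next amplitude is $(i\xi^{-2}M+2i\xi)\mathbf A'+(D_0-D_1)\mathbf A$.

On $I$ the eigenvalue $m=\xi^3$ of $M$ is simple. Let $\mathbf a(s)$ be a smooth unit eigenvector. By linearity we may take $\mathbf A=\zeta\mathbf a+\mu^{-1}\mathbf A_1$ with $\zeta\in C_c^\infty(I)$. The leading amplitude vanishes on $\zeta\mathbf a$. Choose $\mathbf A_1$ to cancel the part of the next amplitude orthogonal to $\mathbf a$. What remains is $(3i\xi\zeta'+d_0\zeta)\mathbf a$, with a smooth function $d_0$ independent of $\zeta$.

Let $\zeta_0$ be a nowhere vanishing solution of $3i\xi\zeta_0'+d_0\zeta_0=0$. Take $\zeta=\chi\zeta_0$ with real $\chi\in C_c^\infty(I)$. Then

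$$\langle(K-\mu^{-3})\mathbf h_\mu,\tilde{\mathbf h}\rangle_{\mathbf G}=\frac{3i}{\mu^2}\int_Ie^{i\mu\phi}\xi\zeta_0\chi'\,\mathbf a\cdot\overline{\tilde{\mathbf h}}\,ds+O(\mu^{-4})\|\tilde{\mathbf h}\|_1.\tag{27}$$

For $\tilde{\mathbf h}=\mathbf h_\mu$ the left hand side is real. The right hand side is $3i\mu^{-2}\int_I\xi|\zeta_0|^2\chi\chi'\,ds+O(\mu^{-3})$. The integral must vanish for every $\chi$, so $\xi|\zeta_0|^2$ is constant. We normalize it to one.

*Step 3: the residual.* Integration by parts in (27) gives

$$\|(K-\mu^{-3})\mathbf h_\mu\|_1\le3\mu^{-3}\|\zeta_0\chi'\|_{L^2}+O(\mu^{-4}),\qquad\|\mathbf h_\mu\|_1=\mu\|\xi\zeta_0\chi\|_{L^2}+O(1).$$

In the variable $\phi$, which ranges over an interval of length $\ell$,

$$\frac{\|\zeta_0\chi'\|^2_{L^2}}{\|\xi\zeta_0\chi\|^2_{L^2}}=\frac{\int|d\chi/d\phi|^2\,d\phi}{\int\chi^2\,d\phi}.$$

The infimum of this quotient is $\pi^2/\ell^2$. Since $K$ is self-adjoint, (24) follows. So for large $\mu$ there is a positive eigenvalue $\kappa$ with $|\kappa^{-1/3}-\mu|\le\pi/\ell+o(1)$. The last assertion holds because $2\pi<7$. □

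## 4 Application of the SQP Method

Put $\sigma=3/(N-1)$ and $\Lambda=\Lambda_++\Lambda_-$.

**Theorem 4.1** *There are absolute constants $c_1,c_2>0$ with the following property. Let the assumptions of § 3.1 hold, and let the radius $\epsilon$ in the definition of $\mathcal R_k$ be sufficiently small, depending on the problem and on $H_0$.*

*(i) Algorithm 2.1 with $H_0=\alpha I$ is well defined, converges to $x_*$, and satisfies*

$$\limsup_{k\to\infty}k^\sigma\mathcal R_k^{1/k}\le c_2\Lambda^\sigma.$$

*(ii) If $N=2$, $H_0=\alpha I$, and $m>0$ on an open arc $I\subset\Gamma_c$, then*

$$\liminf_{k\to\infty}k^3\mathcal R_k^{1/k}\ge c_1\Big(\int_Im^{1/3}ds\Big)^3.$$

*(iii) Let $N=2$ or $3$ and $\Lambda>0$. There are positive definite $H_0$ arbitrarily close to $\alpha I$, with the singular values of $H_0-\alpha I$ of order $o(j^{-\sigma})$, for which the bound in (i) holds and $\liminf_{k\to\infty} k^\sigma\mathcal R_k^{1/k}\ge c_1\Lambda^\sigma$.*

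**Proof.** Part (i) follows from Theorems 2.1 and 3.1. Part (ii) follows from Theorems 2.2 and 3.2.

For (iii), choose a sign with $\Lambda_\pm\ge\Lambda/2$. By (22), the eigenvalues of $\alpha^{-1}H_*-I$ of that sign, ordered by decreasing modulus, are

$$\kappa_j=(1+o(1))\tilde\kappa_j,\qquad\tilde\kappa_j=\pm(\Lambda_\pm/j)^\sigma.$$

Fix a large $j_0$. Let $H_0$ act on the $j$th eigenvector as $\alpha(1+\kappa_j)/(1+\tilde\kappa_j)$ for $j\ge j_0$, and as $\alpha I$ on the orthogonal complement of these vectors. Then $H_0$ has the stated properties. In $H_0^{-1}H_*-I$ these $\kappa_j$ are replaced by $\tilde\kappa_j$. Theorem 2.1 applies with the same $\Lambda$, and Theorem 2.2 applies with $\eta=1/\Lambda_\pm$. □

For $N=2$ the smaller eigenvalue of $M$ has modulus at most $m$. Hence $\Lambda\le\frac2\pi\int_{\Gamma_c}m^{1/3}$, and (i) and (ii) give (5). They also determine the number of iterations.

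**Corollary 4.1** *Let the assumptions of § 3.1 hold with $N=2$ and $H_0=\alpha I$. If $\beta>0$ or $\boldsymbol\gamma\not\equiv0$, then $\ln\mathcal R_k=-3k\ln k+O(k)$. The smallest $k$ with $\mathcal R_k\le\delta$ is*

$$(1+o(1))\,\frac{\ln(1/\delta)}{3\ln\ln(1/\delta)},\qquad\delta\to0.$$

**Proof.** The continuous function $m$ is positive on some arc, so (i) and (ii) give the first assertion. The second follows by inversion. □

If $\Gamma_c$ is a straight segment, the condition $\boldsymbol\gamma\not\equiv0$ means just that the optimal control has a tangential component. Indeed, the only solution of $g-g''=0$ that vanishes at both ends is zero.

The bound (12) holds for every polynomial method. Under the hypotheses of (5), conjugate gradients applied to the exact reduced Hessian therefore cannot improve the asymptotic worst case by more than an absolute factor per step. This is so although Algorithm 2.1 uses no second derivatives, no line search, and infeasible iterates.

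Next we isolate the role of convection. Let $\beta=0$ and replace (2) by the Stokes equations. For $\boldsymbol\psi$ supported in the interior, the traction in (18) is then smooth. Hence $\|\mathbf w\|_{\mathbf H^1(\Omega_0)}\le c_l\|\mathbf h\|_{-l}$ for every $l$, and the eigenvalues of $K$ decay faster than every power. By Theorem 2.1, so does $\mathcal R_k^{1/k}$. For planar Navier–Stokes flow with $\boldsymbol\gamma\not\equiv0$, Corollary 4.1 excludes this, however small the Reynolds number. Moreover, (23) shows that $H_*-\alpha I$ then has asymptotically as many negative as positive eigenvalues.

Finally, a weaker rate holds in the generality of [11]. Let $\Omega$ be Lipschitz, let $\mathcal F$ be any functional on $\mathbf H^1(\Omega)$ with locally Lipschitz second derivative, and assume (A). Then $|\langle K\mathbf h,\mathbf h\rangle_{\mathbf G}|\le c\|\mathbf h\|^2_{1/2}$. The imbedding $\mathbf H^1(\Gamma)\subset\mathbf H^{1/2}(\Gamma)$ has singular values $O(j^{-1/(2N-2)})$. Theorem 2.1 gives $\mathcal R_k^{1/k}=O(k^{-1/(N-1)})$ for $H_0=\alpha I$.

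## 5 Conclusions

For smooth problems of the form (1)–(3) and nondegenerate minimizers, we have determined the leading eigenvalue asymptotics of the reduced Hessian and derived a factorial convergence rate for the reduced SQP–BFGS method. The convective term enters through the wall shear of the adjoint, which the optimality condition expresses in terms of the optimal control. In two dimensions the rate is sharp whenever $\beta>0$ or $\boldsymbol\gamma\not\equiv0$.

The lower bounds concern the worst case over starting points, and individual runs may be faster. The absolute constants have not been optimized. In three dimensions sharpness is proven only after a lower order change of $H_0$. For $H_0=\alpha I$ itself, the present argument would require information on eigenvalue multiplicities that the Weyl law does not provide.
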